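\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{prop}[theorem]{Proposition}

\title[A Sharp P\'eclet Condition for HJB Equations]{A Sharp P\'eclet Condition for Implicit Central Differencing of One-Dimensional Hamilton-Jacobi-Bellman (HJB) Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Discretised HJB equations are usually analysed for M-matrices. For central differences, this means that all cell P\'eclet numbers lie in $[-1,1]$. We ask how much of this restriction the discretisation needs. We consider periodic equations in one space dimension with finitely many controls, Lipschitz data and constant uncontrolled diffusion, and we refine the grid with the cell P\'eclet numbers held fixed, ranging from $-p$ to $q$. If $(p-1)^+(q-1)^+<4$ and the time step is at least a certain multiple of the mesh width, the fully implicit scheme is stable and all its solutions converge to the viscosity solution. If $(p-1)^+(q-1)^+\geq4$, convergence can fail whatever the time step. No lower bound on the time step is needed if $p+q<6$, if $p<1$, or if $q<1$. For symmetric drifts, the exact threshold is therefore three times the monotonicity limit. We also prove that the scheme of Witte and Reisinger for pricing with unequal interest rates and stock borrowing fees is stable uniformly as the volatility tends to zero, provided that the payoff is Lipschitz and the lending rate exceeds the fee.
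\bigskip

\noindent\textit{Key Words:} HJB Equation, Central Differences, Cell P\'eclet Number, Non-Monotone Scheme, Viscosity Solution\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65M06, 65M12, 49L25, 91G60
\end{abstract}

\maketitle

\section*{Introduction}

The standard way of solving an HJB equation from finance is to discretise each linear operator by finite differences, to step fully implicitly in time, and to solve the resulting nonlinear system by policy iteration \cite{FL} or by penalisation \cite{WR}. The analysis rests on the assumption that all discretisation matrices are M-matrices. This makes the scheme monotone, and convergence to the viscosity solution then follows from \cite{BS}. For central differences with mesh width $h$, diffusion coefficient $\nu$ and drift $b$, the assumption says that the cell P\'eclet number $bh/(2\nu)$ lies in $[-1,1]$ for every control. In the pricing example of Witte and Reisinger, it takes the form $\sigma^2\geq r_b$, where $\sigma$ is the volatility and $r_b$ the borrowing rate. They observe, after \cite[Lemma 4.5]{WR}, that their computations are stable for smaller volatilities as well, and they leave the matter there.\bigskip

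We ask how much of the M-matrix assumption the central scheme needs. For a single operator with constant coefficients it needs none, since the scheme is $\ell^2$-stable at every P\'eclet number. With several controls, there is a finite threshold. Suppose that, in one space dimension and with uncontrolled diffusion, the P\'eclet numbers of the controls range from $-p$ to $q$. In suitable units, the largest entries on the two off-diagonals are then $p-1$ and $q-1$, and the diffusion contributes $2$ to the diagonal. We show that the decisive condition is
\begin{equation*}
(p-1)^+(q-1)^+<4 .
\end{equation*}
For periodic problems, it is sufficient for convergence when the time step is at least a certain multiple of $h$. It cannot be relaxed for any time step. We remove the lower bound on the time step if $p+q<6$, which settles the symmetric case $p=q$, and also if $p<1$ or $q<1$. The last case means that only one of the two off-diagonals has to be negative. This explains the observation in \cite{WR}, where all drifts are positive once the lending rate exceeds the stock borrowing fee.\bigskip

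Earlier work on HJB equations does not, to our knowledge, cover this range. Wang and Forsyth \cite{WF} use central weights wherever they are monotone and upwind weights elsewhere. Limited and filtered schemes \cite{LS,FO,BPR1} modify the discretisation in order to restore a one-sided bound or approximate monotonicity. The $H^1$ estimates for non-monotone schemes in \cite{BPR2} depend on a positive lower bound for the diffusion, and the convergence theory in \cite{BC} requires a local comparison principle.

We borrow three ideas from the theory of conservation laws. The first is the cell entropy inequality, together with the additional dissipation of the implicit Euler method, as developed by Tadmor \cite{T1,T2}; with the quadratic entropy, his criterion gives an energy estimate for $p+q\leq4$. The second is that a single entropy inequality selects the correct solution, which was proved for strictly convex fluxes in \cite{Panov,DOW}. Our fluxes are piecewise affine and we control the slopes only in $L^2$, so we give a direct argument. The third is the role of modes of period three in nonlinear instability, known from Fornberg's work on Burgers' equation \cite{Fornberg}.

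\subsection*{Structure of this Paper} The proofs pass from an algebraic inequality for a fixed Hamiltonian to an energy estimate, and from there to convergence.\medskip

\paragraph{\it{Section \ref{SecProblem}}} We define the equation and the scheme, and state the two main theorems.\medskip

\paragraph{\it{Section \ref{SecFrozen}}} We prove the algebraic inequality. The case $p+q<6$ needs a separate argument, which is given in Appendix \ref{AppSix}.\medskip

\paragraph{\it{Section \ref{SecConv}}} We deduce solvability, stability and convergence for variable coefficients.\medskip

\paragraph{\it{Section \ref{SecSharp}}} We construct spurious solutions when the condition fails.\medskip

\paragraph{\it{Section \ref{SecFinance}}} We treat the pricing scheme of \cite{WR}, including its degenerate coefficients and its boundary conditions.

\section{Problem Formulation}\label{SecProblem}

We write $\mathbb{T}:=\mathbb{R}/\mathbb{Z}$, and $t$ denotes the time to maturity.

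\begin{prob}\label{ProbPDE}
Let $\nu,T>0$, let $\mathbb{S}$ be a finite set, and let $P$ and $b_s$, $r_s$, $\ell_s$, $s\in\mathbb{S}$, be Lipschitz functions on $\mathbb{T}$. Set
\begin{equation*}
H(x,u,w):=\max\{b_s(x)w-r_s(x)u+\ell_s(x):s\in\mathbb{S}\}.
\end{equation*}
Find the solution $u^\nu$ of $u_t=\nu u_{xx}+H(x,u,u_x)$ on $(0,T)\times\mathbb{T}$ with $u(0,\cdot)=P$.
\end{prob}

\begin{prob}\label{ProbScheme}
Let $h=1/N$, let $T/k\in\mathbb{N}$, and take the index $i$ modulo $N$. Given $U^0\in\mathbb{R}^N$, find $U^n\in\mathbb{R}^N$, $1\leq n\leq T/k$, such that
\begin{equation*}
\frac{U^n_i-U^{n-1}_i}{k}=\nu\,\frac{U^n_{i+1}-2U^n_i+U^n_{i-1}}{h^2}+H\Big(ih,U^n_i,\frac{U^n_{i+1}-U^n_{i-1}}{2h}\Big).
\end{equation*}
\end{prob}

Every time step is a system $\min_s\{A_sU^n-U^{n-1}-k\ell_s\}=0$ of the kind studied in \cite{WR}. The extreme cell P\'eclet numbers at $x$ are $-p(x)$ and $q(x)$, where
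\begin{equation*}
p(x):=-\frac{h}{2\nu}\min_s b_s(x),\qquad q(x):=\frac{h}{2\nu}\max_s b_s(x).
\end{equation*}
The upper diagonals of the $A_s$ are non-positive if $p\leq1$, and the lower diagonals if $q\leq1$.

\begin{remark}\label{RemRegime}
For fixed $\nu>0$, the scheme is monotone on all sufficiently fine grids. To describe grids which do not resolve the diffusion, we keep $\nu/h$ fixed as $h\to0$, so that $p$ and $q$ do not change. After rescaling time, we may assume that $\nu=h/2$, and we do so until the end of Section \ref{SecSharp}. By standard theory \cite{CIL}, $u^\nu$ then converges uniformly to the unique continuous viscosity solution $u$ of
\begin{equation}\label{EqHJ}
u_t=H(x,u,u_x),\qquad u(0,\cdot)=P .
\end{equation}
Hence $U-u^\nu\to0$ if and only if $U\to u$. Problem \ref{ProbScheme} can also be read as an implicit Lax-Friedrichs scheme for \eqref{EqHJ}.
\end{remark}

We suppress the index $n$ where possible, and $\Delta$ denotes the difference between the levels $n$ and $n-1$. With $H_i:=H(ih,U_i,\cdot)$, we define
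\begin{equation}\label{EqNotation}
\begin{aligned}
d_i&:=(U_{i+1}-U_i)/h, & w_i&:=\tfrac12(d_{i-1}+d_i), & e_i&:=d_i-d_{i-1},\\
F_i&:=\tfrac12e_i+H_i(w_i), & f_i&:=\tfrac12(F_i+F_{i+1}), & J_i&:=f_i-f_{i-1}.
\end{aligned}
\end{equation}
Then $e_i+e_{i+1}=2(w_{i+1}-w_i)$, and the scheme gives
\begin{equation}\label{EqSteps}
\Delta U_i=kF_i,\qquad \Delta d_i=\frac kh(F_{i+1}-F_i),\qquad \Delta w_i=\frac khJ_i .
\end{equation}
We write $\|U\|^2:=h\sum_iU_i^2$ and $\|U\|_1^2:=\|U\|^2+\|d\|^2$, so that $\|U\|_\infty\leq2\|U\|_1$. Starting vectors are called \emph{admissible} if, as $h\to0$, we have $\max_i|U^0_i-P(ih)|\to0$ and $\|d^0\|_\infty$ stays bounded. The sampled payoff is admissible.

We use the following conditions, of which the last two each imply the first.
\begin{itemize}
\item[(C)] $(p-1)^+(q-1)^+<4$ on $\mathbb{T}$.
\item[(C1)] $p+q<6$ on $\mathbb{T}$.
\item[(C2)] $p<1$ on $\mathbb{T}$, or $q<1$ on $\mathbb{T}$.
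\end{itemize}

\begin{theorem}\label{ThmMain}
Suppose that {\rm(C)} holds. There are constants $\kappa\geq0$ and $k_0,C>0$, independent of $h$, $k$ and $U^0$, with the following properties.
\begin{itemize}
\item[(a)] If $\kappa h\leq k\leq k_0$, then Problem \ref{ProbScheme} has a solution, and every solution satisfies $\|U^n\|_1\leq C(1+\|U^0\|_1)$ for all $n$.
\item[(b)] If $h,k\to0$ with $k\geq\kappa h$ and the starting vectors are admissible, then $\max_{i,n}|U^n_i-u(nk,ih)|\to0$ for every choice of solutions.
\item[(c)] Under {\rm(C1)} or {\rm(C2)}, we can take $\kappa=0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{ThmSharp}
Let $p,q>1$ be constants with $(p-1)(q-1)\geq4$, and let $P=0$. There is an $m\in\mathbb{R}$ such that the following holds for $H(w)=\max\{q(w+m),-p(w+m)\}$ and $N$ divisible by three.
\begin{itemize}
\item[(a)] For arbitrary time steps, there are admissible starting vectors and solutions of Problem \ref{ProbScheme} which converge uniformly to a function other than $u$.
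\item[(b)] If $(p-1)(q-1)>4$ and $k/h$ exceeds a constant depending on $p$ and $q$, such solutions exist with $U^0=0$.
\end{itemize}
\end{theorem}

The proofs are given in Sections \ref{SecConv} and \ref{SecSharp}. Theorem \ref{ThmSharp} shows that none of the constants $4$, $6$ and $1$ in the three conditions can be increased. For $p=q$, the scheme converges with arbitrary ratios $k/h$ when $p<3$, and it can fail when $p=3$.

\begin{remark}\label{RemPenalty}
Without M-matrices, we do not claim that the discrete solution is unique (cf.\,\cite{KSS}), or that the penalty iteration of \cite{WR} terminates. The stability bound does extend to the penalised equation \cite[Problem 2.1]{WR}, uniformly in the penalty parameter $\rho$. Indeed, for residuals $z_s$,
\begin{equation*}
z_{s_0}-\rho\sum_{s\neq s_0}\max\{-z_s,0\}=\min_{I\subset\mathbb{S}\setminus\{s_0\}}\Big(z_{s_0}+\rho\sum_{s\in I}z_s\Big).
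\end{equation*}
Dividing each term on the right by $1+\rho|I|$ does not change the zero set. This gives Problem \ref{ProbScheme} for convex combinations of the original coefficients, and these obey the same bounds.
\end{remark}

\section{Dissipation for a Fixed Hamiltonian}\label{SecFrozen}

In this section, $H$ is a maximum of finitely many affine functions of $w$ alone. Its smallest slope is $-p$ and its largest is $q$, with $|p|,|q|\leq L$. We assume one of the three conditions with a margin $\vartheta\in(0,1]$, that is, with ``$<4$'', ``$<6$'', ``$<1$'' replaced by ``$\leq4-\vartheta$'', ``$\leq6-\vartheta$'', ``$\leq1-\vartheta$''. All constants depend only on $L$ and $\vartheta$.

We take an arbitrary real sequence $(d_i)$ and use \eqref{EqNotation} with $H_i=H$. Setting $G(\xi):=H(\xi)+\xi$ and $K(\xi):=H(\xi)-\xi$, we have
\begin{equation}\label{EqFlux}
2f_i=K(w_i)+G(w_{i+1}).
\end{equation}
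Condition (C) enters through the following lemma.

\begin{la}\label{LemPeak}
Suppose that {\rm(C)} holds, that $\min H=H(0)=0$, and that $w_i\geq0\geq w_{i+1}$. Then
\begin{equation*}
Z:=K(w_i)^++G(w_{i+1})^+\leq C(|J_i|+|J_{i+1}|).
\end{equation*}
\end{la}
\begin{proof}
We replace $p$ and $q$ by $\max\{p,1\}$ and $\max\{q,1\}$, and set
\begin{equation}\label{EqAlpha}
\alpha:=\frac{q-1}{q+1},\quad\beta:=\frac{p-1}{p+1},\quad\text{so that}\quad 1-\alpha-\beta=\frac{4-(p-1)(q-1)}{(p+1)(q+1)}.
\end{equation}
From $-p\leq H'\leq q$, we get $K'\leq\alpha G'$ and $-G'\leq-\beta K'$.

Suppose that $K(w_i)>0$. The function $K$ is convex, vanishes at zero and is non-negative on the negative axis. It therefore attains its minimum at some $\xi\in[0,w_i]$, and $K(\xi)\leq0\leq G(\xi)$. By \eqref{EqFlux},
\begin{equation*}
K(w_i)-K(\xi)\leq\alpha G(w_i)=\alpha\big(2f_{i-1}-K(w_{i-1})\big)\leq\alpha\big(2f_{i-1}-K(\xi)\big).
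\end{equation*}
Hence $K(w_i)^+\leq2\alpha f_{i-1}^+$ in all cases. The same argument with a minimiser of $G$ in $[w_{i+1},0]$ gives $G(w_{i+1})^+\leq2\beta f_{i+1}^+$. Since $2f_i\leq Z$, we obtain
\begin{equation*}
Z\leq(\alpha+\beta)Z+2|J_i|+2|J_{i+1}|,
\end{equation*}
and the claim follows from \eqref{EqAlpha}.
\end{proof}

\begin{prop}\label{PropDiss}
There are constants $\varepsilon,c,C>0$ and $C_0\geq0$, with $C_0=0$ under {\rm(C1)} or {\rm(C2)}, such that we can assign to every $H$ a Lipschitz function $g$ with $c\leq g'\leq C$ and a function $R$ with $|R(d,d')|\leq C(d'-d)^2$ which have the following properties.
\begin{itemize}
\item[(a)] For every sequence $(d_i)$, writing $R_i:=R(d_{i-1},d_i)$, we have
\begin{multline}\label{EqDiss}
\varepsilon\int_{d_{i-1}}^{d_i}(F_i-H)\,d\xi+\int_{w_i}^{w_{i+1}}(f_i-H)\,dg\\
\geq R_{i+1}-R_i+ce_i^2-C_0(J_i^2+J_{i+1}^2).
\end{multline}
\item[(b)] Adding a constant to $H$ changes neither $g'$ nor $R$. If $\tilde H$ satisfies the same condition as $H$, if $|H(\xi)-\tilde H(\xi)|\leq\tau(M+|\xi|)$ for all $\xi$, and if $|m|,|d|,|d'|\leq M$, then replacing $H$ by $\tilde H$ changes each of
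\begin{equation*}
M\int_m^ddg,\qquad\int_m^d\big(H-H(m)\big)\,dg,\qquad R(d,d')
\end{equation*}
by at most $C\tau M^2$.
\end{itemize}
\end{prop}
\begin{proof}
For (C1), see Appendix \ref{AppSix}. For the other conditions, write $w:=w_i$ and $w':=w_{i+1}$. By \eqref{EqFlux}, the second integral in \eqref{EqDiss} is a function $D(w,w')$ of these two numbers, and
\begin{align*}
2f_i-2H(\xi)&=G(w)+G(w')-2G(\xi)+2(\xi-w)\\
&=K(w)+K(w')-2K(\xi)+2(w'-\xi).
\end{align*}
Therefore, if $g'=G'$ or $g'=-K'$ between $w$ and $w'$, we have, respectively,
\begin{equation}\label{EqOneSided}
D(w,w')=\int_w^{w'}(\xi-w)\,dg\quad\text{or}\quad D(w,w')=\int_w^{w'}(w'-\xi)\,dg .
\end{equation}
Both expressions are at least $\frac12(\inf g')(w'-w)^2$. Under (C2), we take $g=G$ if $p<1$ is assumed, and $g=-K$ if $q<1$ is assumed. This gives
\begin{equation}\label{EqD}
D(w,w')\geq c(w'-w)^2-C_0(J_i^2+J_{i+1}^2)
\end{equation}
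with $C_0=0$.

Under (C), we take $g'=1+|H'|$. If $H$ is monotone between $w$ and $w'$, then \eqref{EqOneSided} gives \eqref{EqD}. Otherwise, $H$ attains its minimum between them. After a translation, we may assume that $\min H=H(0)=0$ and $g(0)=0$. Then $g=G$ on the positive axis and $g=-K$ on the negative axis. Splitting the integral at zero and using \eqref{EqFlux}, we find
\begin{equation*}
D(w,w')=D(w,0)+D(0,w')+\tfrac12\big[K(w)g(w')-G(w')g(w)\big].
\end{equation*}
By \eqref{EqOneSided}, the first two terms add up to at least $\frac14(w'-w)^2$. For the bracket, there are two cases.
\begin{itemize}
\item[(i)] If $w<0<w'$, it equals $2K(w)G(w')\geq0$.
\item[(ii)] If $w>0>w'$, it equals $-K(w)K(w')-G(w')G(w)$. Here $K(w')$ and $G(w)$ lie between $0$ and $(L+1)|w'-w|$, so the bracket is at least $-(L+1)Z|w'-w|$.
\end{itemize}
Lemma \ref{LemPeak} and Young's inequality now give \eqref{EqD}.

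For the first integral in \eqref{EqDiss}, let $Q(w,d):=\int_w^d(H(\xi)-H(w))\,d\xi$. Since $|\partial_wQ|\leq L|d-w|$, we have
\begin{align*}
\int_{d_{i-1}}^{d_i}(F_i-H)\,d\xi&=\tfrac12e_i^2+Q(w_i,d_{i-1})-Q(w_i,d_i)\\
&\geq\tfrac14e_i^2+Q(w_i,d_{i-1})-Q(w_{i+1},d_i)-C(w'-w)^2 .
\end{align*}
Thus (a) holds for small $\varepsilon$, with $R(d,d'):=-\varepsilon Q(\frac12(d+d'),d)$.

Property (b) is immediate, except for the terms involving $|H'|$. For these, let $m<d$ and let $H_*$ be the minimum of $H$ on $[m,d]$. By convexity,
\begin{equation*}
\int_m^d|H'|\,d\xi=H(m)+H(d)-2H_*,\quad 2\int_m^dH|H'|\,d\xi=H(m)^2+H(d)^2-2H_*^2 .
\end{equation*}
Applying these identities to $H-H(m)$ and $\tilde H-\tilde H(m)$ gives (b).
\end{proof}

\section{Stability and Convergence}\label{SecConv}

We return to Problem \ref{ProbScheme}. The functions $p$ and $q$ are continuous on $\mathbb{T}$, so Proposition \ref{PropDiss} applies to all $H_i$ with the same constants.

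\subsection{A Cell Entropy Inequality}
Fix $m\in\mathbb{R}$. Let $g_i$ be the function assigned to $H_i$, normalised by $g_i(m)=0$, and let $\zeta_i(\xi):=\varepsilon(\xi-m)+g_i(\xi)$. We define
\begin{equation*}
\eta_i:=\frac\varepsilon2(d_i-m)^2+\int_m^{w_i}g_i\,d\xi,\qquad
\bar\eta_i:=\int_m^{w_i}\zeta_i\,d\xi,\qquad
\bar\psi_i:=\int_m^{w_i}\zeta_iH_i'\,d\xi .
\end{equation*}
Errors will be measured by
\begin{equation*}
M_i:=1+|m|+\sum_{|j-i|\leq3}\big(|U^n_j|+|d^n_j|+|d^{n-1}_j|\big),\qquad E_i:=hM_i+\sum_{|j-i|\leq3}|e^n_j| .
\end{equation*}
Note that $|F_i|\leq CM_i$, $|J_i|\leq CE_i\leq CM_i$ and $|\eta_i-\bar\eta_i|\leq CM_iE_i$.

\begin{la}\label{LemCell}
There is a $\kappa\geq0$, equal to zero under {\rm(C1)} or {\rm(C2)}, such that, if $k\geq\kappa h$, every solution satisfies
\begin{equation}\label{EqCell}
\Delta\eta_i+c\,\frac kh\,e_i^2+c(\Delta d_i)^2\leq\frac kh(\Psi_{i+1}-\Psi_i)+CkM_i^2
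\end{equation}
for certain $\Psi\in\mathbb{R}^N$ with $|\Psi_i-\bar\psi_i|\leq CM_iE_i$.
\end{la}
\begin{proof}
Set $\Pi_i:=\varepsilon(d_i-m)(F_{i+1}-F_i)+g_i(w_i)J_i$. The Hamiltonians at node $i$ on the levels $n$ and $n-1$ differ by at most $C|\Delta U_i|\leq CkM_i$. By Proposition \ref{PropDiss}(b), we may therefore compute $\eta^{n-1}_i$ with the function $g_i$ of level $n$, at the cost of $CkM_i^2$. Uniform convexity and \eqref{EqSteps} then give
\begin{equation}\label{EqConvex}
\Delta\eta_i+c(\Delta d_i)^2+c\Big(\frac kh\Big)^2J_i^2\leq\frac kh\,\Pi_i+CkM_i^2 .
\end{equation}

Suppose for a moment that all nodes have the same Hamiltonian $H$, with $H(m)=0$, and put
\begin{equation*}
\Psi_j[H]:=\varepsilon(d_{j-1}-m)F_j-\varepsilon\int_m^{d_{j-1}}H\,d\xi+g(w_j)f_{j-1}-\int_m^{w_j}H\,dg-R_j .
\end{equation*}
Expanding shows that $\Psi_{i+1}[H]-\Psi_i[H]-\Pi_i$ is the left hand side of \eqref{EqDiss} minus $R_{i+1}-R_i$. Hence
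\begin{equation*}
\Pi_i\leq\Psi_{i+1}[H]-\Psi_i[H]-ce_i^2+C_0(J_i^2+J_{i+1}^2).
\end{equation*}

We apply this with $H=\hat H_i:=H_i-H_i(m)$. For $|j-i|\leq2$, we have $|H_j(\xi)-H_i(\xi)|\leq Ch(M_i+|\xi|)$. Freezing the Hamiltonian thus changes $F_{i+1}-F_i$, $J_i$ and $J_{i+1}$ by $O(hM_i)$. Also, $\Psi_{i+1}[\hat H_i]=\Psi_{i+1}[\hat H_{i+1}]+O(hM_i^2)$ by Proposition \ref{PropDiss}(b). With $\Psi_i:=\Psi_i[\hat H_i]+2C_0J_i^2$, the actual quantities therefore satisfy
\begin{equation*}
\Pi_i\leq\Psi_{i+1}-\Psi_i-ce_i^2+4C_0J_i^2+ChM_i^2 .
\end{equation*}
We insert this into \eqref{EqConvex}. The term $4C_0J_i^2$ is absorbed if $k/h\geq\kappa:=4C_0/c$.

Finally, in $\Psi_i[\hat H_i]$ we replace $d_{i-1}$ by $w_i$, replace $F_i$ and $f_{i-1}$ by $\hat H_i(w_i)$, and drop $R_i$. This costs $O(M_iE_i)$, and an integration by parts shows that the result is $\bar\psi_i$.
\end{proof}

\begin{cor}\label{CorStab}
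Theorem \ref{ThmMain}(a) holds with this $\kappa$. Moreover,
\begin{equation}\label{EqBounds}
k\sum_{n\geq1}\sum_i(e^n_i)^2+\sum_{n\geq1}\|\Delta d^n\|^2\leq C(1+\|U^0\|_1^2).
\end{equation}
\end{cor}
\begin{proof}
Take $m=0$. Then $\mathcal{E}^n:=h\sum_i(1+U_i^2+\eta_i)$ is comparable to $1+\|U^n\|_1^2$. Since $\Delta(U_i^2)\leq2kU_iF_i\leq CkM_i^2$, summing \eqref{EqCell} gives
\begin{equation}\label{EqEnergy}
\mathcal{E}^n-\mathcal{E}^{n-1}+ck\sum_ie_i^2+c\|\Delta d\|^2\leq Ck(\mathcal{E}^n+\mathcal{E}^{n-1}).
\end{equation}
For $k\leq k_0:=1/(2C)$, the bounds follow from the discrete Gronwall lemma.

For existence, fix $U^{n-1}$ and replace $H$ by $\theta H$, $\theta\in[0,1]$. This preserves the conditions and all constants, so \eqref{EqEnergy} bounds the solutions $U^n$ uniformly in $\theta$. At $\theta=0$, the system is linear and non-singular. By homotopy invariance of the Brouwer degree, there is a solution at $\theta=1$.
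\end{proof}

\subsection{Identification of the Limit}
From now on, we are in the situation of Theorem \ref{ThmMain}(b). By Corollary \ref{CorStab}, $\|U^n\|_1$ and $\|\Delta U^n\|/k$ are bounded. We will use the elementary inequality
\begin{equation}\label{EqInterp}
\|v\|_\infty^2\leq\|v\|^2+2\|v\|\,\Big(\frac1h\sum_i(v_{i+1}-v_i)^2\Big)^{1/2},\qquad v\in\mathbb{R}^N .
\end{equation}
Applied to differences of time levels, it shows that the piecewise bilinear interpolants of $U$ are uniformly H\"older continuous in $t$, as they are in $x$. We pass to a uniformly convergent subsequence and call its limit $u^*$. Then $u^*(0,\cdot)=P$ and $u^*_t,u^*_x\in L^\infty(0,T;L^2(\mathbb{T}))$.

\begin{la}\label{LemSuper}
The function $u^*$ is a viscosity supersolution of \eqref{EqHJ}.
\end{la}
\begin{proof}
For every $s$, we have $\Delta U_i/k\geq\frac12e_i+b_sw_i-r_sU_i+\ell_s$. By \eqref{EqBounds}, $e\to0$ in $L^2$. Taking weak limits gives $u^*_t\geq b_su^*_x-r_su^*+\ell_s$ almost everywhere. Mollify this inequality with radius $\delta$. Since $b_s$ is Lipschitz and $u^*_x\in L^\infty(0,T;L^2)$, moving $b_s$ out of the convolution costs $O(\delta^{1/2})$ uniformly. So $u^*$ is a locally uniform limit of classical supersolutions of the linear equation, up to errors which vanish uniformly. It is therefore a viscosity supersolution for every $s$, which is the claim.
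\end{proof}

\begin{la}\label{LemSub}
The function $u^*$ is a viscosity subsolution of \eqref{EqHJ}.
\end{la}
\begin{proof}
We first record which terms are negligible. Applying \eqref{EqInterp} to $d^n$ and to $\Delta U^n$, and using \eqref{EqBounds}, we get
\begin{equation*}
k\sum_n\|M^n\|_\infty^2\leq Ch^{-1/2},\qquad\sum_n\|\Delta U^n\|_\infty^2\leq Ck^{1/2}.
\end{equation*}
As $\|M^n\|\leq C$, the first bound gives $kh\sum_{n,i}hM_i^4\leq Ch^{1/2}$. We also have $|\Delta\eta_i|\leq CM_i(|\Delta d_{i-1}|+|\Delta d_i|+kM_i)$. The Cauchy-Schwarz inequality and \eqref{EqBounds} now yield
\begin{equation}\label{EqSmall}
kh\sum_{n,i}M_i^2(E_i+hM_i^2+k)\to0,\qquad h\sum_{n,i}(|\Delta U_i|+k)|\Delta\eta_i|\to0 .
\end{equation}

Suppose that the lemma is false. Then there is a smooth $\phi$ such that $u^*-\phi$ has a strict global maximum, equal to zero, at a point $(t_0,x_0)$ with $0<t_0<T$, and
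\begin{equation*}
3\gamma:=\phi_t-H(x_0,u^*,m)>0\quad\text{at }(t_0,x_0),\qquad m:=\phi_x(t_0,x_0).
\end{equation*}
We use this $m$ in Lemma \ref{LemCell}. For $\delta>0$, define the grid functions
\begin{equation*}
v:=U-\phi+\delta,\qquad\chi:=(v^+)^2,\qquad\chi':=2v^+ .
\end{equation*}
If $\delta$ is small and the grid is then fine enough, $\chi$ is supported near $(t_0,x_0)$. In particular, $\chi^0=0$, and on the support of $\chi$ we have
\begin{equation*}
\chi\leq\delta\chi',\qquad H_i(m)-\phi_t\leq-2\gamma,\qquad L|\phi_x-m|\leq\gamma .
\end{equation*}

Multiplying \eqref{EqCell} by $h\chi^n_i$ and summing by parts gives
\begin{equation*}
h\sum_i\Delta(\chi_i\eta_i)\leq h\sum_i(\Delta\chi_i)\,\eta^{n-1}_i-k\sum_i(\chi_i-\chi_{i-1})\Psi_i+Ckh\sum_i\chi_iM_i^2 .
\end{equation*}
For the three terms on the right, we use $\eta^{n-1}_i=\eta_i-\Delta\eta_i\geq0$ and
\begin{align}
\Delta\chi_i&\leq\chi_i'\,\Delta v_i=k\chi'_i\big(H_i(w_i)-\phi_t+O(E_i+k)\big),\label{EqChi}\\
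\chi_i-\chi_{i-1}&=h\chi'_i\,(w_i-\phi_x)+O(hE_i+h^2M_i^2),\notag\\
M_i^2&\leq C(1+\bar\eta_i)+C\sum_{|j-i|\leq3}\big(e_j^2+(\Delta d_j)^2\big).\notag
\end{align}
We sum over the levels up to $n_0:=\lceil t_0/k\rceil$. By \eqref{EqBounds} and \eqref{EqSmall},
\begin{multline}\label{EqWeighted}
h\sum_i\chi^{n_0}_i\eta^{n_0}_i\leq o(1)\\
+kh\sum_{n\leq n_0}\sum_i\chi'_i\Big[(H_i(w_i)-\phi_t)\bar\eta_i-(w_i-\phi_x)\bar\psi_i+C\delta(1+\bar\eta_i)\Big],
\end{multline}
where $C$ does not depend on $\delta$.

Both $\zeta_i$ and $H_i'$ are non-decreasing, so Chebyshev's integral inequality gives
\begin{equation*}
\big(H_i(w_i)-H_i(m)\big)\bar\eta_i\leq(w_i-m)\bar\psi_i .
\end{equation*}
Since $|\bar\psi_i|\leq L\bar\eta_i$, the bracket in \eqref{EqWeighted} is at most $-\gamma\bar\eta_i+C\delta(1+\bar\eta_i)$ on the support of $\chi$. There, we also have
\begin{equation*}
H_i(w_i)-\phi_t\leq-2\gamma+L|w_i-m|\leq-\gamma+C_1\bar\eta_i,
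\end{equation*}
with $C_1>0$ independent of $\delta$. We sum \eqref{EqChi}, multiply by $\lambda h$ with $\lambda:=\gamma/(2C_1)$, and add the result to \eqref{EqWeighted}. This gives
\begin{equation*}
\lambda h\sum_i\chi^{n_0}_i\leq o(1)+kh\sum_{n\leq n_0}\sum_i\chi'_i\Big[-\lambda\gamma-\frac\gamma2\bar\eta_i+C\delta(1+\bar\eta_i)\Big].
\end{equation*}
Fix $\delta$ so small that the bracket is negative. In the limit, $(u^*-\phi+\delta)^+$ then vanishes identically at time $t_0$. This is a contradiction, since its value at $x_0$ is $\delta$.
\end{proof}

By uniqueness for \eqref{EqHJ}, every subsequential limit equals $u$. This completes the proof of Theorem \ref{ThmMain}.

\section{Sharpness of the Condition}\label{SecSharp}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
Let $H_0(w):=\max\{qw,-pw\}$, and take $\alpha$, $\beta$ from \eqref{EqAlpha}, so that $\alpha+\beta\geq1$. Set $\theta:=(\alpha+\beta-1)/(\alpha^2+\beta)\in[0,1)$, and define a sequence of period three by
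\begin{equation*}
w^*:=\Big(\frac{\theta}{q+1},\ \frac{1-\alpha\theta}{q+1},\ -\frac{1-\theta}{p+1}\Big).
\end{equation*}
Substituting into \eqref{EqFlux} with $H=H_0$ gives $2f_i=1$ for all $i$. The slopes $d^*_i:=w^*_i+w^*_{i+1}-w^*_{i+2}$ have period three and satisfy $\frac12(d^*_{i-1}+d^*_i)=w^*_i$. Since the period is odd, $F_i+F_{i+1}=1$ forces $F_i=\frac12$ for all $i$.

Let $m$ be the mean of $w^*$, which is also the mean of $d^*$. The $e_i$ have mean zero, so the mean of $H_0(w^*_i)$ is $\frac12$. As $w^*$ takes both signs, Jensen's inequality is strict, and $H_0(m)<\frac12$. For $H=H_0(\cdot+m)$ and $P=0$, the solution of \eqref{EqHJ} is $u=tH_0(m)$.

(a) Let $U^0$ have mean zero and slopes $d^*_i-m$. Then $U^0=O(h)$ is admissible, and $U^n=U^0+nk/2$ solves Problem \ref{ProbScheme} for every $k$. Its limit is $t/2\neq u$.

(b) Now $\theta>0$, so $w^*$ has the strict sign pattern $(+,+,-)$. Reflection in $x$ exchanges $p$ and $q$. We may therefore assume that $2pq-q^2\neq9$, because $2pq-q^2=2pq-p^2=9$ would force $p=q=3$.

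Consider vectors of period three, and write $w+m=w^*+y$, so that $y$ has mean zero. As long as the sign pattern is $(+,+,-)$, we have $J=By$, where
\begin{equation*}
(By)_i:=\tfrac12\big(-3y_i+b_{i+1}y_{i+1}-b_{i-1}y_{i-1}\big),\qquad b:=(q,q,-p).
\end{equation*}
On the plane of vectors with mean zero, $B$ has the eigenvalues $\frac12(-3\pm\sqrt{2pq-q^2})$, and so it is invertible. Thus $(I-\frac khB)^{-1}\to0$ as $k/h\to\infty$. Define
\begin{equation*}
y^n:=\Big(I-\frac khB\Big)^{-n}(m-w^*).
\end{equation*}
If $k/h$ is large enough, $y^n$ decays geometrically and $w^*+y^n$ has the required signs for all $n\geq1$. Then the last equation in \eqref{EqSteps} holds, with $w^0=0$. A vector of period three is determined by its central differences and its mean. We therefore obtain a solution with $U^0=0$ by letting the mean of $U^n$ grow by $k$ times the mean of $F^n$. It satisfies $U^n=nk/2+O(h+k)$.
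\end{proof}

\begin{remark}
Stability can fail as well. Let $H(w)=p|w|$ with $p>3$, and let $k<2h/(p-3)$. For $U=\mathrm{const}+hA\,(0,1,1,0,1,1,\ldots)$ with $A>0$, we find $F=A\,(1,\frac{p-1}2,\frac{p-1}2,\ldots)$. Hence there are solutions of this form whose amplitudes satisfy
\begin{equation*}
A_n=\Big(1-\frac{(p-3)k}{2h}\Big)^{-n}A_0\geq A_0\exp\Big(\frac{(p-3)nk}{2h}\Big).
\end{equation*}
\end{remark}

\section{Example: Pricing with Unequal Interest Rates at Small Volatility}\label{SecFinance}

We now turn to \cite[Problem 4.4]{WR}. Let $r_b$, $r_l$ and $r_f$ be the borrowing rate, the lending rate and the stock borrowing fee. The four controls give the following pairs of drift and discount rate:
\begin{equation*}
(\mu,r)\in\mathbb{S}:=\{(r_l,r_l),\ (r_b,r_b),\ (r_l-r_f,r_l),\ (r_l-r_f,r_b)\}.
\end{equation*}

\begin{prob}\label{ProbWR}
Let $N\geq2$ and $h=S_{max}/N$, and let $P$ be Lipschitz on $[0,S_{max}]$ with $P(0)=P(S_{max})=0$. Starting from $V^0_i=P(ih)$, find $V^n$, $1\leq n\leq T/k$, such that $V^n_0=V^n_N=0$ and, for $0<i<N$,
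\begin{equation*}
\frac{\Delta V_i}{k}=F_i:=\frac{\sigma^2i^2}{2}(V_{i+1}-2V_i+V_{i-1})+\max_{(\mu,r)\in\mathbb{S}}\Big\{\frac{\mu i}{2}(V_{i+1}-V_{i-1})-rV_i\Big\}.
\end{equation*}
\end{prob}

Theorem \ref{ThmMain} does not apply directly, since there are boundaries, the diffusion varies, and the P\'eclet numbers $\mu/(\sigma^2i)$ are unbounded as $\sigma\to0$. However, if $r_l>r_f$, all drifts are positive, and we can adapt the energy used for (C2).

\begin{theorem}\label{ThmWR}
Let $r_b\geq r_l>r_f\geq0$ and $\sigma_{max}>0$. There are constants $k_0,C>0$, depending only on the three rates, $\sigma_{max}$ and $T$, such that the following holds for all $\sigma\in[0,\sigma_{max}]$, $N\geq2$ and $k\leq k_0$. Problem \ref{ProbWR} has a solution, and every solution satisfies
\begin{equation*}
\max_{i,n}|V^n_i|\leq C\,S_{max}\operatorname{Lip}(P).
\end{equation*}
For each fixed $\sigma>0$, the solutions converge uniformly, as $h,k\to0$, to the viscosity solution of the pricing equation \cite[Problem 4.2]{WR}.
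\end{theorem}
\begin{proof}
In this proof, we use undivided differences. Set $a:=\sigma^2/2$ and
\begin{gather*}
d_i:=V_{i+1}-V_i,\quad w_i:=\tfrac12(d_{i-1}+d_i),\quad z_i:=V_i/i,\quad y_i:=ai(d_i-d_{i-1}),\\
H(w,z):=\max_{(\mu,r)\in\mathbb{S}}\{\mu w-rz\},\qquad H_i:=H(w_i,z_i).
\end{gather*}
Then $F_i=i(H_i+y_i)$. The function $H$ is Lipschitz, and its slope in $w$ is at least $r_l-r_f>0$. We put $H_0=y_0=F_0=0$.

At the right boundary, we choose an auxiliary value $V_{N+1}$ such that $F_N:=N(H_N+y_N)=0$. This equation reads
\begin{equation*}
H(w_N,0)+2aN(w_N+V_{N-1})=0 .
\end{equation*}
It determines $w_N$ as a non-increasing function of $V_{N-1}$ with $|w_N|\leq|V_{N-1}|$. Hence $-\frac12H_N=\Gamma'(V_{N-1})$ for a convex function $\Gamma$ with $0\leq\Gamma(v)\leq Cv^2$. Define
\begin{gather*}
I:=\sum_{i=1}^{N-1}\int_0^{w_i}H(\xi,z_i)\,d\xi+\Gamma(V_{N-1}),\\
X:=\sum_{i=1}^{N-1}(w_i^2+z_i^2)+a\sum_{i=0}^{N-1}d_i^2,\qquad Y:=\sum_{i=1}^{N-1}y_i^2 .
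\end{gather*}
We have $\Delta w_i=\frac k2(F_{i+1}-F_{i-1})$ and $\Delta z_i=k(H_i+y_i)$ for $0<i<N$. Convexity in $w_i$ and in $V_{N-1}$, followed by a summation by parts, gives
\begin{equation}\label{EqI}
\Delta I\leq-\frac k2\sum_{i=0}^{N-1}(H_{i+1}-H_i)(F_i+F_{i+1})+r_b\sum_{i=1}^{N-1}|w^{n-1}_i||\Delta z_i| .
\end{equation}
We split
\begin{equation*}
F_i+F_{i+1}=\big[iH_i+(i+1)H_{i+1}\big]+\big[y_{i+1}-y_i\big]+\big[2ai(i+1)(w_{i+1}-w_i)\big],
\end{equation*}
where the last bracket is zero for $i=0$, and we consider the three contributions to \eqref{EqI} in turn.
\begin{itemize}
\item[(i)] The first equals $-\frac k2NH_N^2+\frac k2\sum_{i=1}^{N-1}H_iH_{i+1}$.
\item[(ii)] The second is a sum of products of the $H_i$ and $y_i$. Since $y_N=-H_N$, the terms of (i) and (ii) which contain $H_N$ add up to $-\frac k2(N-1)H_N^2+\frac k2H_Ny_{N-1}\leq kY$. All other terms together are at most $Ck(X+Y)$.
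\item[(iii)] By the lower bound on the slope of $H$ and Young's inequality, we have $(H_{i+1}-H_i)(w_{i+1}-w_i)\geq-C(z_{i+1}-z_i)^2$. As $z_{i+1}-z_i=(d_i-z_i)/(i+1)$, the third contribution is at most $CkX$.
\end{itemize}
Consequently, $\Delta I$ and $\Delta\sum_iz_i^2$ are both at most $Ck(X^n+X^{n-1}+Y^n)$. The term $Y^n$ is controlled by
\begin{equation*}
\Delta\Big(a\sum_{i=0}^{N-1}d_i^2\Big)\leq2ak\sum_{i=0}^{N-1}d_i(F_{i+1}-F_i)=-2k\sum_{i=1}^{N-1}y_i(H_i+y_i)\leq CkX-kY .
\end{equation*}
Choose first $C_1$ and then $C_2$ large, and set $\mathcal{E}:=I+C_1\sum_iz_i^2+C_2a\sum_id_i^2$. Then $\mathcal{E}\geq cX$ and
\begin{equation*}
\mathcal{E}^n-\mathcal{E}^{n-1}+kY^n\leq Ck(\mathcal{E}^n+\mathcal{E}^{n-1}).
\end{equation*}
Since $\mathcal{E}^0\leq CNh^2\operatorname{Lip}(P)^2$, we obtain, for small $k_0$,
\begin{equation}\label{EqXY}
\max_nX^n+k\sum_{n\geq1}Y^n\leq CNh^2\operatorname{Lip}(P)^2 .
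\end{equation}
The stated bound follows from $|V_i|\leq|z_1|+2\sum_{j<N}|w_j|\leq C\sqrt{NX}$. Existence follows from the Brouwer degree as in Corollary \ref{CorStab}, this time replacing $k$ by $\theta k$.

Finally, fix $\sigma>0$. Since $\Delta V_i=ki(H_i+y_i)$, \eqref{EqXY} bounds the interpolants of $V$ in $L^\infty(0,T;H^1)\cap H^1(0,T;L^2)$. They are thus relatively compact in the maximum norm, and every limit attains the payoff and the boundary values. The scheme is consistent, and it is monotone at all nodes with $i\geq r_b/\sigma^2$. For small $h$, these nodes cover a fixed neighbourhood of any given $S>0$. The argument of \cite{BS} is local, so it shows that every limit is a viscosity solution. This solution is unique by the comparison principle \cite[Theorem 4.3]{WR}.
\end{proof}

The stability proof uses only that $r_l-r_f\leq\mu\leq r_b$ and $0\leq r\leq r_b$. By Remark \ref{RemPenalty}, the bound therefore also holds for the penalised scheme, uniformly in $\rho$.

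\section{Conclusion}

For one-dimensional HJB equations with uncontrolled diffusion, implicit central differencing needs much less than the M-matrix property. In the periodic setting, what matters is the product of the wrongly signed entries on the two off-diagonals. Condition (C) is sufficient when $k\geq\kappa h$, and it cannot be relaxed for any time step. For the pricing scheme of \cite{WR} with $r_l>r_f$, the upper diagonal always has the right sign, and the scheme is stable however small the volatility is.

We have not decided whether the restriction $k\geq\kappa h$ can be dropped when (C) holds but (C1) and (C2) both fail. Our argument gives no rate of convergence, and it does not cover controlled diffusion or several space dimensions.

\appendix
\section{The Case $p+q<6$}\label{AppSix}

Here we prove Proposition \ref{PropDiss} under (C1), with $\varepsilon=1$ and $g(\xi)=4\xi$. The letters $x$, $y$, $z$ stand for three consecutive slopes, and we write $v:=x+y$ and $v':=y+z$. Let $W:=\max\{W_1,W_2,W_3\}$, where
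\begin{equation*}
W_1(x,y):=x^2-\tfrac72y^2,\quad W_2(x,y):=\tfrac2{11}(x+y)^2-x^2,\quad W_3(x,y):=-\tfrac14(y-x)^2,
\end{equation*}
and define
\begin{equation*}
\Theta(x,y):=\begin{cases}W(x,y)-(y-x)^2+3x^2&\text{if }x+y\geq0,\\-W(-y,-x)-3x^2&\text{if }x+y\leq0.\end{cases}
\end{equation*}
Since $W(x,-x)=-x^2$, the two formulae agree on $x+y=0$, and $\Theta$ is continuous.

\begin{la}\label{LemThree}
For all real $x$, $y$, $z$,
\begin{equation*}
(y-x)^2+3(y-x)|v|+(z-x)^2+3\big(v'|v|-v|v'|\big)\geq\Theta(y,z)-\Theta(x,y).
\end{equation*}
\end{la}
\begin{proof}
There are four cases.

(i) If $v,v'\geq0$, the claim reads $W(y,z)-(z-y)^2-(z-x)^2\leq W(x,y)$. With $W_1$ on the left, the left hand side equals $-\frac{11}2z^2+2vz-x^2\leq W_2(x,y)$. Both $W_2(y,z)$ and $W_3(y,z)$ are at most $\frac23(z-y)^2$, because
\begin{equation*}
\tfrac23(z-y)^2-W_2(y,z)=\tfrac1{33}(4z-7y)^2 .
\end{equation*}
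For these two, the left hand side is at most $-\frac13(z-y)^2-(z-x)^2\leq W_3(x,y)$.

(ii) If $v,v'\leq0$, the claim is the inequality of (i) for $(-z,-y,-x)$.

(iii) If $v\geq0\geq v'$, the claim reads
\begin{equation*}
W(x,y)+W(-z,-y)+6y^2+(z-x)^2+6vv'\geq0 .
\end{equation*}
With $W_1$ in place of $W$, the left hand side equals $(x+y+z)^2+(x+2y+z)^2$.

(iv) If $v\leq0\leq v'$, then $(z-x)^2-6vv'\geq v^2+v'^2$, and it suffices to show that
\begin{equation*}
\big[W(y,z)+y^2-2z^2\big]+\big[W(-y,-x)+y^2-2x^2\big]\leq0 .
\end{equation*}
We claim that $y+z\geq0$ implies that the first bracket is at most $2y|y|$. The same claim then bounds the second bracket by $-2y|y|$. For $y\geq0$, the claim follows from $W(y,z)\leq y^2+2z^2$. For $y<0$, we have $z\geq|y|$. Then $W_1(y,z)$ and $W_3(y,z)$ are at most $-y^2$, and $W_2(y,z)\leq z^2-2y^2$. All three are at most $2z^2-3y^2$, as required.
\end{proof}

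Denote the left hand side of \eqref{EqDiss} by $\Lambda_H(x,y,z)$, where $(x,y,z)=(d_{i-1},d_i,d_{i+1})$. It depends affinely on $H$. It does not change if an affine function is added to $H$, or if $H$ and the slopes are translated together. Also, $\Lambda_0=\frac12(y-x)^2+\frac12(z-x)^2$. For $H=3|\cdot|$, integration shows that $2\Lambda_H+3(y|y|-x|x|)$ is the left hand side in Lemma \ref{LemThree}. Hence
\begin{equation}\label{EqKink}
\Lambda_{3|\cdot|}(x,y,z)\geq R^*(y,z)-R^*(x,y),\qquad R^*(x,y):=\tfrac12\big(\Theta(x,y)-3x|x|\big).
\end{equation}

Fix $x$, $y$, and put $e:=y-x$ and $\varphi(\xi):=R^*(x-\xi,y-\xi)$. We have $W=W_3$ in a conical neighbourhood of the diagonal. Thus $\varphi=-\frac58e^2$ for $\xi\leq x-C|e|$, and $\varphi=\frac18e^2$ for $\xi\geq x+C|e|$. In between, $\varphi$ is continuous and piecewise quadratic. By homogeneity, $|\varphi|\leq Ce^2$, and $\varphi''$ is a measure with total variation at most $C|e|$.

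Now let $p+q\leq6\theta$, where $\theta:=1-\vartheta/6$. Set $\bar b:=\frac12(q-p)$ and $H_1(\xi):=(H(\xi)-\bar b\xi)/\theta$. Then $(H_1'+3)/6$ is the distribution function of a probability measure $\pi$ on $[-\infty,\infty]$. We define
\begin{equation}\label{EqR}
R(x,y):=\theta\int\varphi\,d\pi=-\frac\theta4e^2+\frac16\int\big(H(\xi)-\bar b\xi\big)\,\varphi''(d\xi),
\end{equation}
where the second form comes from two integrations by parts. On any bounded interval, $H_1$ is, up to a constant, the average of the functions $3|\cdot-\xi|$ under $\pi$, once the masses at $\pm\infty$ have been moved to distant finite points. Averaging \eqref{EqKink} therefore gives
\begin{equation*}
\Lambda_H=(1-\theta)\Lambda_0+\theta\Lambda_{H_1}\geq\tfrac12(1-\theta)(y-x)^2+R(y,z)-R(x,y),
\end{equation*}
which is \eqref{EqDiss} with $C_0=0$.

The first form in \eqref{EqR} shows that $|R|\leq Ce^2$. In the situation of Proposition \ref{PropDiss}(b), the number $\bar b$ changes by at most $\tau$, and $\varphi''$ is supported in $|\xi|\leq CM$ with total variation at most $CM$. The second form then shows that $R$ changes by at most $C\tau M^2$. The remaining assertions of (b) are immediate, since $g$ does not depend on $H$.

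\end{document}
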